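\documentclass{article}
\usepackage[a4paper, total={5.5in, 9.5in}]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\zh}{\hat{\mathbf{z}}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\eps}{\varepsilon}

\title{The Optimal Error for Finding the Distance to a\\ Cone of Binary Points in $k$ Passes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the Euclidean distance from a nonnegative unit vector to a cone generated by points of $\{0,1\}^n$ can be bounded from above in $k$ passes over a list of the points. The number of passes is fixed, $n$ is large, the order of the list is arbitrary, and the algorithm may use randomization and $2^{o(n)}$ bits of memory. The Frank-Wolfe approach of Fattahi, Dasu, and Ahmadi makes one pass per iteration and guarantees additive error $\mathcal{O}(\sqrt{\kappa/k})$, where $\kappa$ measures the width of the cone as seen from the target. We prove that the optimal error over all widths is exactly $1/\sqrt{k+1}$. A method that stores one vector attains this value, and every smaller error requires $2^{\Omega(n)}$ bits. For each fixed bound $\kappa\ge9$ on the width, the optimal error is $\Theta(\min\{1/\sqrt{k},\sqrt{\ln\kappa}/k\})$, with absolute constants. The lower bounds come from a reduction from number-on-the-forehead pointer jumping.

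\textbf{Subject classifications:} Frank-Wolfe; Non-negative Least Squares; Streaming Algorithms; Lower Bounds.
\end{abstract}

\section{Introduction}

Given a target $\zh\in\mathbb{R}^n_+$ and a list $\mathbb{Y}$ of nonnegative points that is too long to be stored, we ask how well the distance from $\zh$ to the cone generated by $\mathbb{Y}$ can be computed by reading the list $k$ times. Our main interest is in binary points, of which there may be exponentially many.

The question comes from the work of \citet{FDA17,FDA19}, where the points are car configurations and the target is a demand forecast. They intersect the cone with a hyperplane through $\zh$ and run the Frank-Wolfe Algorithm (FWA) on the intersection. When the points are listed, an iteration is one pass over the list. For a unit target, their bound on the error in the squared distance is $4\kappa/(k+2)$, where $\kappa$ is the largest value of $\|\by\|^2/(\by^T\zh)^2$ over the points that are not orthogonal to $\zh$. One would like to know whether a better use of each pass can remove the factor $\kappa$, improve the rate $1/k$, or do both.

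The classical lower bounds for the FWA \citep{Jaggi13,Lan13} do not answer this question. They rely on the fact that an iteration finds only one point, whereas a pass can collect many points and adapt while it reads. Other methods for conic problems include the greedy algorithms of \citet{LTRJ17}. For non-negative least squares with nonnegative data, \citet{DLPS22} obtain an accelerated rate that is free of width parameters, using random access to the points and one variable for each point. Multi-pass algorithms for related geometric programs are given by \citet{CHW12}, and both algorithms and lower bounds in low dimension by \citet{AKZ19} and \citet{CGW25}.

The closest ideas come from streaming algorithms for matching and covering. \citet{Kapralov13} proved an optimal one-pass lower bound for matching with vertex arrivals by hiding the triangular instance of \citet{KVV90} along a path in a tree. He also gave a $k$-pass load balancing method with error $\mathcal{O}(1/\sqrt{k})$. For edge arrivals, the optimal one-pass ratio is now known \citep{AJX26}, and \citet{LNNS26} show that accuracy $\eps$ requires $\Omega(\log(1/\eps))$ passes. Pointer jumping underlies the multi-pass bounds for set cover of \citet{CW16} and \citet{AS26}. A recent preprint on submodular maximization \citep{Sub26} obtains a loss of order $1/k$ in $k$ passes, in a value oracle model, by revealing the relevant part of the stream only after it has been read, and doing so recursively. Our construction also uses delayed disclosure of this kind. We know of no earlier multi-pass lower bound for the distance to a nonnegative cone.

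In this paper, we find the optimal error for binary points, a fixed number of passes, and memory subexponential in $n$. The factor $\kappa$ can be removed. Alternatively, the squared error can be reduced to $\mathcal{O}(\ln\kappa/k^2)$. No algorithm does both: the smaller of $1/k$ and $\ln\kappa/k^2$ is optimal up to an absolute constant, for all $\kappa\ge9$. When the width is unrestricted, we obtain the exact constant for every $k$. The lower bounds use the communication bound of \citet{VW09}, which we state in Section \ref{SecLower}.

\section{Problem Description}

Let $\mathbb{Y}=(\by^1,\dots,\by^m)$ be a list of points in $\mathbb{R}^n_+$, with repetitions allowed, and let $\mathbb{Z}:=cone(\mathbb{Y})$. Let $\zh\in\mathbb{R}^n_+\setminus\{\mathbf{0}\}$, and let $\bz^*$ be the point of $\mathbb{Z}$ closest to $\zh$. A norm without a subscript is Euclidean. The relative distance and the \emph{width} of the instance are
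$$d:=\frac{\|\zh-\bz^*\|}{\|\zh\|}\qquad\text{and}\qquad \max_{\by\in\mathbb{Y},\ \by^T\zh>0}\frac{\|\by\|^2\|\zh\|^2}{(\by^T\zh)^2},$$
where an empty maximum is taken to be 1. In the notation of \citet{FDA17}, the width is $\rho\|\zh\|^2$. We use $\kappa$ for an upper bound on it. An instance is \emph{binary} if all points of $\mathbb{Y}$ are in $\{0,1\}^n$; the target need not be binary.

A \emph{$k$-pass algorithm} reads the list $k$ times in the given order. It has free access to $\zh$ and to random bits, and its running time is unrestricted. Its \emph{memory} is the number of bits that it carries from one point to the next. It has \emph{error} $\eps$ on an instance if, with probability at least $2/3$, it reports a number $\tilde d$ with
$$d\le\tilde d\le d+\eps.$$
An algorithm that finds a point of $\mathbb{Z}$ can report the relative distance to that point. A guarantee of the form $d^2\le\tilde d^2\le d^2+\eps^2$ implies error $\eps$, so our lower bounds also apply to the squared distance.

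This model includes every method that works in $k$ rounds and, in each round, minimizes $2^{o(n)}$ functions of its choice over $\mathbb{Y}$. One pass solves all subproblems of a round, and storing all the answers takes $2^{o(n)}$ bits. The FWA, its away-step and fully corrective variants, and column generation with any pricing rule are examples.

Define $\eps_k(\kappa)$ as the infimum of those $\eps$ for which there are $k$-pass algorithms, one for each $n$, that use $2^{o(n)}$ bits and have error $\eps$ on all binary instances of width at most $\kappa$. Here $k$ and $\kappa$ are fixed as $n\to\infty$, and $\kappa=\infty$ is allowed.

\begin{theorem}\label{ThmMain}
For every $k\ge1$:

(a) $\eps_k(\infty)=\dfrac{1}{\sqrt{k+1}}$, and

(b) for every finite $\kappa\ge9$,
$$\frac1{24}\min\Big\{\frac1{\sqrt k},\frac{\sqrt{\ln\kappa}}{k}\Big\}\le\eps_k(\kappa)\le5\min\Big\{\frac1{\sqrt k},\frac{\sqrt{\ln\kappa}}{k}\Big\}.$$
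\end{theorem}

The upper bounds follow from Theorems \ref{ThmSweep} and \ref{ThmFast}, and the lower bounds from Theorem \ref{ThmLower}.

\section{Solution Methodology}

Throughout this section we scale the target so that $\|\zh\|=1$, and we ignore zero points.

\subsection{Removing the width}

Fix numbers $\gamma_1,\gamma_2,\ldots\ge1$, and let $\Gamma_j:=\gamma_1+\dots+\gamma_j$. Start from $\bz=\mathbf{0}$. When $\by$ is read in pass $j$, perform the update
\begin{equation}\label{EqSweep}
\bz\leftarrow\bz+\lambda\by,\qquad\lambda:=\frac{\max\{0,(\Gamma_j\zh-\bz)^T\by\}}{\|\by\|^2}.
\end{equation}
Let $\bz^{(j)}\in\mathbb{Z}$ be the vector after pass $j$. A pass costs $\mathcal{O}(mn)$ operations, as does an iteration of the FWA. The update is the relaxation step of \citet{Agmon54} applied to the residual. Accumulating the passes is in the spirit of \citet{Kapralov13}.

\begin{theorem}\label{ThmSweep}
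Let $\mathbb{Y}$ be any list in $\mathbb{R}^n_+$.

(a) If $\gamma_j=1$ for all $j$, then $\|\zh-\bz^{(k)}/(k+1)\|\le d+1/\sqrt{k+1}$.

(b) If $\gamma_j=j$ for all $j$, then $\|\zh-\bz^{(k)}/\Gamma_k\|^2\le d^2+4/(k+1)$.

(c) Suppose that the instance is binary, $0<\delta\le1$, and each $\lambda$ is rounded down to a multiple of $\delta/\sqrt n$. Then both methods use $\mathcal{O}(n\log(2kn/\delta))$ bits, and the error terms in (a) and (b) are multiplied by at most $1+\delta$ and $(1+\delta)^2$, respectively.
\end{theorem}

\noindent\textsc{Proof.} We treat all parts together, with $\delta=0$ when there is no rounding. Let $\br:=\Gamma_j\zh-\bz$ during pass $j$, let $\br_j$ be its value at the end of the pass, and let $\br_0:=\mathbf{0}$. An update does not increase $\|\br\|$. Hence $\|\br_j\|\le\|\br_{j-1}+\gamma_j\zh\|$.

Immediately after $\by$ is processed, we have $\br^T\by\le(\delta/\sqrt n)\one^T\by$. In the rounded case this uses $\|\by\|^2=\one^T\by$. Later updates in the pass subtract nonnegative vectors from $\br$, so the inequality persists. At the end of the pass it holds for all points of $\mathbb{Y}$, and therefore for $\bz^*$. Since $\|\bz^*\|\le1$, we get $\br_j^T\bz^*\le\delta$, and hence $\br_j^T\zh\le\delta+d\|\br_j\|$. For every $\gamma\ge1$, it follows that
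\begin{equation}\label{EqRec}
\|\br_j+\gamma\zh\|^2\le(\|\br_j\|+\gamma d)^2+\gamma^2(1+\delta)^2.
\end{equation}

(a) Let $Q_j:=\|\br_j+\zh\|$. Then $Q_0=1$ and $Q_j^2\le(Q_{j-1}+d)^2+(1+\delta)^2$. Induction and the triangle inequality in $\mathbb{R}^2$ give $Q_j\le jd+(1+\delta)\sqrt{j+1}$. The quantity to be bounded equals $Q_k/(k+1)$.

(b) Let $R_j:=\|\br_j\|^2/\Gamma_j$ and $R_0:=0$. By the Cauchy-Schwarz inequality, $(\|\br_{j-1}\|+jd)^2\le\Gamma_j(R_{j-1}+jd^2)$. Since $j^2\le2\Gamma_j$, inequality \eqref{EqRec} gives $R_j\le R_{j-1}+jd^2+2(1+\delta)^2$. Summing over $j$ and dividing by $\Gamma_k=k(k+1)/2$ proves the bound.

(c) It remains to count the memory. In pass $j$ we have $\|\br\|\le\Gamma_j$. Thus every entry of $\bz$ is a multiple of $\delta/\sqrt n$ in $[0,2\Gamma_k]$. $\Box$

\subsection{Improving the rate}

The next method shows that the dependence on $\kappa$ in our lower bound is correct. It is not meant for practical use, because the number $N(k,\kappa)$ below comes from Ramsey's theorem and is very large.

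\begin{theorem}\label{ThmFast}
Let $k\ge1$ and $9\le\kappa<\infty$. There is a deterministic $k$-pass algorithm that, on binary instances of width at most $\kappa$, finds $\bz\in\mathbb{Z}$ with
$$\|\zh-\bz\|^2\le d^2+\frac{25\ln\kappa}{k^2}.$$
It stores at most $N(k,\kappa)$ points of $\mathbb{Y}$ and the number stored before the current pass, where $N(k,\kappa)$ is independent of $n$ and $m$.
\end{theorem}

We use the hyperplane of \citet{FDA17}. Points orthogonal to $\zh$ are discarded, since adding them to a nonnegative vector cannot bring it closer to $\zh$. If no point remains, we return $\mathbf{0}$. Each remaining point $\by$ represents $\ba:=\by/(\by^T\zh)$, for which $1\le\|\ba\|^2\le\kappa$. If $\bx$ is a convex combination of these vectors, then $\bx^T\zh=1$. The point of its ray closest to $\zh$ is $\bx/\|\bx\|^2$, at squared distance $1-1/\|\bx\|^2$. Hence
$$d^2=1-1/\|\bz^{**}\|^2,$$
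where $\bz^{**}$ is the convex combination of smallest norm.

The algorithm keeps a sequence $\ba_1,\dots,\ba_N$, which is initially empty and is never shortened. Let $N_j$ be its length after pass $j$, with $N_0=0$. The supports of $\ba_1,\dots,\ba_s$ divide the coordinates into at most $2^s$ cells. Let $P_s$ be the orthogonal projection that averages the coordinates within each cell. The ranges of $P_0,P_1,\dots$ are nested. Because the points are binary, $P_s\ba_i=\ba_i$ for $i\le s$.

Put $\delta:=1/(k^2\sqrt\kappa)$. A vector $\ba$ read in pass $j$ is \emph{skipped} if, for some $s$ with $N_{j-1}\le s\le N$, the vector $P_s\ba$ is within distance $\delta$ of $conv\{\ba_1,\dots,\ba_N\}$. Otherwise it is appended to the sequence. After pass $k$, we find the point $\bx$ of smallest norm in the convex hull of the sequence and return $\bx/\|\bx\|^2$. We need two lemmas before proving Theorem \ref{ThmFast}.

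\begin{lemma}\label{LemStore}
$N_k$ is bounded by a function of $k$ and $\kappa$.
\end{lemma}

\noindent\textsc{Proof.} It suffices to bound $N_j$ in terms of $N_{j-1}$, $\kappa$, and $\delta$. Let $M:=\lceil16\kappa/\delta^2\rceil$. Color each pair $\{i,i'\}$ of distinct indices appended in pass $j$ by $\lfloor16\,\ba_i^T\ba_{i'}/\delta^2\rfloor$. There are at most $M+1$ colors. Let $I$ and $J$ be disjoint $M$-element subsets of a monochromatic set, and let $\bar\ba_I$ and $\bar\ba_J$ be the averages of the corresponding vectors. Expanding the square gives
\begin{equation}\label{EqMeans}
\|\bar\ba_I-\bar\ba_J\|^2\le\frac{2\kappa}{M}+\frac{2\delta^2}{16}\le\frac{\delta^2}{4}.
\end{equation}

Let $C(s)$ be the number of sets of diameter at most $\delta/2$ needed to cover a ball of radius $\sqrt\kappa$ in dimension $2^s$. Call a monochromatic set $\{i_1<i_2<\cdots\}$ \emph{large} if it has at least $M+M\,C(i_M)$ elements. We claim that no large set exists. Otherwise, take $I:=\{i_1,\dots,i_M\}$ and $s:=i_M$. By the pigeonhole principle, there is a set $J$ of $M$ later elements such that the vectors $P_s\ba_i$, $i\in J$, are within $\delta/2$ of each other. For $l\in J$, inequality \eqref{EqMeans} and $P_s\bar\ba_I=\bar\ba_I$ give
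$$\|P_s\ba_l-\bar\ba_I\|\le\|P_s(\ba_l-\bar\ba_J)\|+\|P_s(\bar\ba_J-\bar\ba_I)\|\le\delta.$$
Since $N_{j-1}<s<l$, the vector $\ba_l$ would have been skipped. This proves the claim.

We finish with a compactness argument, as in \citet{PH77}. Suppose that there were $(M+1)$-colorings of the pairs of $\{N_{j-1}+1,\dots,F\}$ without a large set for arbitrarily large $F$. By K\"onig's lemma, there would be such a coloring for all integers above $N_{j-1}$. By Ramsey's theorem, that coloring has an infinite monochromatic set, and a long initial segment of this set is large. This contradiction bounds $N_j$. $\Box$

\medskip
Write $\bz^{**}=\sum_t\lambda_t\ba^t$, where the $\ba^t$ are normalized points of $\mathbb{Y}$, not necessarily stored, and the $\lambda_t$ are positive with sum 1. Let $A$ be the matrix with columns $\ba^t$. For a matrix $A'$ of the same size, define
$$|A'|_p^2:=\sum_{i=1}^n\Big(\sum_t\lambda_t|A'_{it}|^p\Big)^{2/p}.$$
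Nonnegativity gives $|A|_1=\|\bz^{**}\|\ge1$, and the bound on the width gives $|A|_2^2\le\kappa$. Let $\Delta_s:=P_s-P_{s-1}$. The following is a martingale inequality of the type introduced by \citet{Pisier75}.

\begin{lemma}\label{LemEnergy}
$\sum_{s=1}^{N_k}|\Delta_sA|_1^2\le2e\ln\kappa\,\|\bz^{**}\|^2$.
\end{lemma}

\noindent\textsc{Proof.} Let $\theta:=1/\ln\kappa<1$ and $1/p:=1-\theta/2$. Then $1<p<2$ and $p-1\ge\theta/2$. On any $L^p$ space with $1<p\le2$, the function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex with respect to $\|\cdot\|_p$ \citep{BCL94}. Thus a random vector $\xi$ in $L^p(\lambda)$ satisfies
$$\E\|\xi\|_p^2\ge\|\E\xi\|_p^2+(p-1)\E\|\xi-\E\xi\|_p^2.$$
Apply this to a uniformly chosen row of $P_sA$ within a cell of $P_{s-1}$. Multiplying by the size of the cell and summing over the cells, we obtain
$$|P_sA|_p^2\ge|P_{s-1}A|_p^2+(p-1)|\Delta_sA|_p^2.$$
Jensen's inequality gives $|P_sA|_p\le|A|_p$ and $|\Delta_sA|_1\le|\Delta_sA|_p$. Hence the sum in the lemma is at most $2|A|_p^2/\theta$. By H\"older's inequality, first within each row and then across the rows,
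$$|A|_p^2\le|A|_1^{2(1-\theta)}|A|_2^{2\theta}\le\|\bz^{**}\|^2\kappa^\theta=e\|\bz^{**}\|^2.\quad\Box$$

\noindent\textsc{Proof of Theorem \ref{ThmFast}.} Lemma \ref{LemStore} bounds the storage. Let $\mathcal{C}$ be the convex hull of the final sequence. For each $t$ and each pass $j$, there is an index $s(j,t)\in[N_{j-1},N_j]$ such that $P_{s(j,t)}\ba^t$ is within $\delta$ of $\mathcal{C}$. If $\ba^t$ is skipped, this holds by definition. If it is appended, we take its position in the sequence. Therefore
$$\bx_j:=\sum_t\lambda_tP_{s(j,t)}\ba^t=P_{N_{j-1}}\bz^{**}+\mathbf{f}_j,\qquad
\mathbf{f}_j:=\sum_{s=N_{j-1}+1}^{N_j}\ \sum_{t:\,s(j,t)\ge s}\lambda_t\Delta_s\ba^t,$$
is within $\delta$ of $\mathcal{C}$. The inner sum lies in the range of $\Delta_s$ and has norm at most $|\Delta_sA|_1$. These ranges are mutually orthogonal, so Lemma \ref{LemEnergy} yields $\sum_j\|\mathbf{f}_j\|^2\le2e\ln\kappa\,\|\bz^{**}\|^2$.

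We average the $\bx_j$ with the weights that are usual in accelerated methods. Let $\beta_j:=j^2/k^2$, $\alpha_j:=\beta_j-\beta_{j-1}$, and $\mathbf{v}_j:=(P_{N_j}-P_{N_{j-1}})\bz^{**}$. Then
$$\bar\bx:=\sum_{j=1}^k\alpha_j\bx_j=P_0\bz^{**}+\sum_{j=1}^k\big((1-\beta_j)\mathbf{v}_j+\alpha_j\mathbf{f}_j\big)$$
is within $\delta$ of $\mathcal{C}$, and the $k+1$ terms on the right are mutually orthogonal. By convexity, the $j$th summand has squared norm at most $(1-\beta_j)\|\mathbf{v}_j\|^2+(\alpha_j^2/\beta_j)\|\mathbf{f}_j\|^2$. Since $\alpha_j^2/\beta_j\le4/k^2$, we have
$$\|\bar\bx\|^2\le\|\bz^{**}\|^2\big(1+8e\ln\kappa/k^2\big).$$
The point $\bx$ of smallest norm in $\mathcal{C}$ satisfies $1\le\|\bx\|\le\sqrt\kappa$ and $\|\bx\|\le\|\bar\bx\|+\delta$. Hence
$$\|\bx\|^2\le\|\bar\bx\|^2+2\delta\sqrt\kappa\le\|\bz^{**}\|^2\big(1+25\ln\kappa/k^2\big).$$
The squared distance to the returned point exceeds $d^2$ by $1/\|\bz^{**}\|^2-1/\|\bx\|^2$, which is at most $25\ln\kappa/k^2$. $\Box$

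\section{Lower Bounds}\label{SecLower}

In this section the target is $\zh=\one$. The width of a binary instance is then $n$ divided by the smallest support size of a nonzero point.

\begin{theorem}\label{ThmLower}
Let $k\ge1$ and $\eps>0$. Suppose that either

(a) $\eps<1/\sqrt{k+1}$ and $\kappa$ is sufficiently large in terms of $k$ and $\eps$, or

(b) $\kappa\ge9$ and $\eps\le\frac1{24}\min\{1/\sqrt k,\sqrt{\ln\kappa}/k\}$.

\noindent Then there is $c=c(k,\eps,\kappa)>0$ such that the following holds for all large $n$. Every $k$-pass algorithm that distinguishes $d=0$ from $d>\eps$ with probability at least $2/3$, on binary instances with target $\one$ and width at most $\kappa$, uses at least $2^{cn}$ bits.
\end{theorem}

An algorithm with error $\eps$ distinguishes these cases by testing whether $\tilde d\le\eps$. We prove the theorem after two lemmas. The first reduces the problem to the construction of a finite probability space, and the second provides the main part of that construction.

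The hard lists consist of $T$ consecutive blocks. When $d=0$, one can choose a point from each block so that the chosen points sum to $\one$. In $k$ passes the algorithm makes $L:=kT$ visits to blocks. We control how much it can know, at each visit, about the block $\tau$ whose chosen point covers a given coordinate. All congruences below are modulo $T$, and $[\,\cdot\,]$ around a statement denotes its indicator.

For $T\ge2$, a \emph{$(k,T)$-schedule} consists of a finite probability space $\Omega$, a random variable $\tau$ that is uniform on $\{0,\dots,T-1\}$, successively finer partitions $\mathcal{F}_0,\dots,\mathcal{F}_{L-1}$ of $\Omega$ (consecutive ones may be equal), and a real random variable $w$ with $\E w>0$, such that
\begin{equation}\label{EqSched}
\E(w\,g_s)\le0\quad\text{for }0\le s<L,\qquad\text{where }g_s:=\Pr(\tau\equiv s\mid\mathcal{F}_s).
\end{equation}
Its \emph{value} is $\E w/\sqrt{\E w^2}$.

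We use the following communication problem. Consider the complete $b$-ary tree with its root at depth $0$ and its leaves at depth $L-1$. Each internal node holds a pointer to one of its children, and each leaf holds a bit. The data at depth $s$ form \emph{layer} $s$. Players $0,1,\dots,L-1$ write once each on a common board, in this order, and player $s$ sees every layer except layer $s$. They must announce the bit of the leaf $\ell^*$ that is reached by following the pointers from the root. The main theorem of \citet{VW09} states that, \emph{for every fixed $L\ge2$, a randomized protocol that is correct with probability at least $2/3$ on every input must write $\Omega(b)$ bits.}

\begin{lemma}\label{LemRed}
If there is a $(k,T)$-schedule of value greater than $\eps$, then the conclusion of Theorem \ref{ThmLower} holds for every $\kappa>T$.
\end{lemma}

\noindent\textsc{Proof.} Replacing $w$ by $\E(w\mid\mathcal{F}_{L-1})$ preserves \eqref{EqSched} and does not decrease the value. We then subtract a small positive constant from $w$. Since $\E g_s=1/T$, we may assume that $w$ is constant on the cells of $\mathcal{F}_{L-1}$, that all inequalities in \eqref{EqSched} are strict, and that the value still exceeds $\eps$.

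\emph{The points.} Label the tree at random as follows. The root receives a cell of $\mathcal{F}_0$, drawn according to its probability. Each node at depth $s\ge1$ independently receives a cell of $\mathcal{F}_s$, drawn conditionally on the cell of its parent. Finally, each leaf $\ell$ independently draws an element $\omega_\ell$ conditionally on its own cell. Every $\omega_\ell$ has the distribution of $\Omega$.

Let $s=s(\ell,\ell')$ be the depth of the last common ancestor of two leaves, with $s(\ell,\ell):=L-1$. We have
\begin{equation}\label{EqPair}
\E\big(w(\omega_\ell)\,[\tau(\omega_{\ell'})\equiv s]\big)=\E(w\,g_s)<0.
\end{equation}
For $\ell\ne\ell'$, this holds because, given the cell of the common ancestor, $\omega_\ell$ and $\omega_{\ell'}$ are independent draws from that cell. For $\ell=\ell'$, it holds because $w$ is constant on the cells of $\mathcal{F}_{L-1}$.

Take $n$ independent labelings $(\omega^i_\ell)_\ell$, one for each coordinate $i$. For every leaf $\ell$ and every $0\le t<T$, define $\bw^\ell\in\mathbb{R}^n$ and $\by^{\ell,t}\in\{0,1\}^n$ by
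$$w^\ell_i:=w(\omega^i_\ell),\qquad y^{\ell,t}_i:=[\tau(\omega^i_\ell)=t].$$
Then $\sum_t\by^{\ell,t}=\one$ for every $\ell$. We want the following properties to hold for all $\ell$, $\ell'$, and $t$:
\begin{enumerate}
\item[(i)] $(\bw^\ell)^T\by^{\ell',t}\le0$ whenever $t\equiv s(\ell,\ell')$;
\item[(ii)] $(\bw^\ell)^T\one>\eps\sqrt n\,\|\bw^\ell\|$;
\item[(iii)] $\one^T\by^{\ell,t}\ge n/\kappa$.
\end{enumerate}
After division by $n$, the three inner products and $\|\bw^\ell\|^2$ are averages of $n$ independent bounded variables. There are at most $(T+3)b^{2L}$ such averages. By \eqref{EqPair}, the bound on the value, and $\kappa>T$, the properties hold if each average is within a small constant of its mean. By Hoeffding's inequality, each of these events fails with probability at most $2e^{-c_1n}$, where $c_1>0$ is independent of $b$ and $n$. Hence, for $b:=\lfloor e^{c_1n/(4L)}\rfloor$ and large $n$, some choice of labelings satisfies (i)--(iii). We fix it and make it known to all players.

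\emph{The list.} Now let pointers and bits be given. For $s<L-1$, say that a leaf $\ell$ \emph{agrees with layer $s$} if the pointer at its ancestor of depth $s$ leads toward $\ell$. It agrees with layer $L-1$ if its bit is 1. The list consists of blocks $0,\dots,T-1$. Block $t$ has one entry for each leaf $\ell$. This entry is $\by^{\ell,t}$ if $\ell$ agrees with all layers $s\not\equiv t$, and is $\mathbf{0}$ otherwise. By (iii), the width is at most $\kappa$.

If the bit of $\ell^*$ is 1, then $\ell^*$ agrees with every layer. The list contains all the points $\by^{\ell^*,t}$, and so $d=0$.

Suppose that the bit of $\ell^*$ is 0. Then every leaf $\ell$, including $\ell^*$, disagrees with layer $s(\ell^*,\ell)$. Thus $\ell$ can contribute a nonzero entry to block $t$ only if $t\equiv s(\ell^*,\ell)$. By (i), we have $(\bw^{\ell^*})^T\bz\le0$ for all $\bz\in\mathbb{Z}$. By (ii), every such $\bz$ satisfies
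$$\|\one-\bz\|\ge\frac{(\bw^{\ell^*})^T(\one-\bz)}{\|\bw^{\ell^*}\|}>\eps\sqrt n.$$
Hence $d>\eps$.

\emph{The protocol.} Block $t$ does not depend on any layer $s\equiv t$. Therefore player $jT+t$ can construct it. That player runs pass $j+1$ of the algorithm over block $t$, starting from the memory contents written by the preceding player, and writes the new contents on the board. The last player announces the answer. An algorithm with $S$ bits gives a protocol with at most $LS+1$ bits. The theorem of Viola and Wigderson now yields $S=\Omega(b)$, which is at least $2^{cn}$ for some $c>0$ and all large $n$. $\Box$

\medskip
We next describe how $\tau$ is disclosed. Each pass locates it in a shorter interval of blocks, but the interval is announced only after the pass has left it.

Let $B\ge2$, $q\ge1$, and $W:=B^q\le T$. Let $u$ be uniform on $\{0,\dots,W-1\}$, with base-$B$ digits $D_0,\dots,D_{q-1}$, the most significant first. Let $I_j$ be the interval of numbers in $\{0,\dots,W-1\}$ that share their first $j$ digits with $u$. Digit $D_j$ is \emph{disclosed} at time
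$$jT+\max I_{j+1}+1.$$
This time lies in $(jT,(j+1)T]$ and depends only on $D_0,\dots,D_j$. For any integer $a$, let $\mathcal{G}_a$ be the partition of the values of $u$ according to the list of digits disclosed at times up to and including $a$. Then $\mathcal{G}_{a+1}$ refines $\mathcal{G}_a$. Define
$$G_a:=\Pr(u\equiv a\mid\mathcal{G}_a),\qquad X_j:=\sum_{x=0}^{T-1}G_{jT+x}.$$

\begin{lemma}\label{LemDigits}
Let $0\le x<T$. Then $G_{jT+x}=0$ if $x\ge W$. If $x<W$, then $G_{jT+x}=1/W$ for $j<0$, and $G_{jT+x}=[u=x]$ for $j\ge q$. Moreover, $X_0,\dots,X_{q-1}$ are independent, with mean 1 and variance
$$v:=1-\frac1B\sum_{i=1}^B\frac1i.$$
\end{lemma}

\noindent\textsc{Proof.} The first three claims hold because $u<W$, no digit is disclosed at a negative time, and all digits are disclosed by time $qT$.

Let $0\le j<q$. At time $jT+x$, the digits $D_0,\dots,D_{j-1}$ have been disclosed, and no digit after $D_j$ has been. Hence $G_{jT+x}=0$ for $x\notin I_j$. Let $x\in I_j$, and let $i$ be its digit in position $j$. Then $D_j$ has been disclosed exactly when $D_j<i$, and in that case $u\ne x$. Otherwise $u$ is conditionally uniform on $(B-i)B^{q-1-j}$ numbers, one of which is $x$. Therefore
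$$G_{jT+x}=\frac{[D_j\ge i]}{(B-i)B^{q-1-j}},\qquad X_j=\sum_{i=0}^{B-1}\frac{[D_j\ge i]}{B-i}.$$
The $X_j$ are independent because the digits are. Since $\Pr(D_j\ge i)=(B-i)/B$, we have $\E X_j=1$ and
$$\E X_j^2=\frac1B\sum_{i=0}^{B-1}\frac{1+2(B-1-i)}{B-i}=1+v.\quad\Box$$

\noindent\textsc{Proof of Theorem \ref{ThmLower}.} In both parts we start the disclosure at a random integer time $\sigma$, independent of $u$. Let $\Omega$ be the space of pairs $(\sigma,u)$, let $\tau\equiv\sigma+u$, and let $\mathcal{F}_s$ record $\sigma$ and the cell of $u$ in $\mathcal{G}_{s-\sigma}$. Then $g_s=G_{s-\sigma}$. We will choose $\sigma$ to be uniform modulo $T$, so that $\tau$ is uniform. By Lemma \ref{LemRed}, it remains to find a suitable $w$.

(a) Take $q:=k$, and let $\sigma$ be uniform on $\{0,\dots,T-1\}$. Define
$$h:=k+v-\sum_{j=0}^{k-1}X_j,\qquad
w:=\begin{cases}h&\text{if }\sigma\le T-W,\\-(k+1)W&\text{if }\sigma>T-W.\end{cases}$$
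The variable $h$ depends only on $u$, and $h\le k+1$. By Lemma \ref{LemDigits},
$$\E h=v,\qquad\E h^2=v^2+kv,\qquad\E(hX_j)=0\quad(0\le j<k).$$

We verify \eqref{EqSched} for $s=jT+t$, where $0\le j<k$ and $0\le t<T$. First suppose that the event $\{\tau=t,\ \sigma>T-W\}$ is possible. Its probability is then at least $1/(TW)$. Since $\mathcal{F}_s$ records $\sigma$, this probability equals $\E(g_s[\sigma>T-W])$. Hence
$$\E(w\,g_s)\le\frac{k+1}{T}-\frac{(k+1)W}{TW}=0.$$
Now suppose that the event is impossible. Then the residues of $t-x$, for $0\le x<W$, are all at most $T-W$. None of them equals $T-1$, and so $t\ge W-1$. The function $G_{s-\sigma}$ vanishes unless $\sigma$ is one of these numbers $t-x$, and in that case $w=h$ and $s-\sigma=jT+x$. Thus
$$\E(w\,g_s)=\frac1T\sum_{x=0}^{W-1}\E(h\,G_{jT+x})=\frac1T\E(hX_j)=0.$$

We have obtained a $(k,T)$-schedule. Keep $B$ fixed and let $T\to\infty$. The probability that $\sigma>T-W$ tends to zero, while $h$ and $W$ do not change. The value therefore tends to
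$$\frac{\E h}{\sqrt{\E h^2}}=\sqrt{\frac{v}{k+v}}.$$
As $B\to\infty$, we have $v\to1$, and this limit tends to $1/\sqrt{k+1}$. Hence the value exceeds $\eps$ for suitable $B$ and $T$, and any $\kappa>T$ suffices.

(b) Here $T$ must be smaller than $\kappa$, so we spread the starting time over all the passes. Take
$$B:=2,\qquad q:=\min\{\lceil\ln\kappa\rceil,2k\}\ge2,\qquad T:=W=2^q.$$
Then $v=1/4$. Also $T<\kappa$: if $q\le3$, then $T\le8$, and if $q\ge4$, then $2^q<e^{q-1}<\kappa$. Let $\sigma$ be uniform on the $(k+q)T$ integers $-qT+1,\dots,kT$. Define
$$V:=\sum_{j=0}^{q-1}(X_j-1),\qquad\mu:=\frac{q-\sqrt q}{4(k+q)},\qquad w:=\mu-V.$$
Then $w$ depends only on $u$, $\E V=0$, and $\E V^2=q/4$.

Let $s=jT+t$ as before. As $\sigma$ varies, $s-\sigma$ runs from $(j-k)T+t$ to $(j+q)T+t-1$. Call $\{iT,\dots,iT+T-1\}$ period $i$. The range consists of the last $T-t$ times of period $j-k<0$, then $k+q-1$ complete periods that include periods $0,\dots,q-1$, and then the first $t$ times of period $j+q\ge q$. By Lemma \ref{LemDigits},
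$$\sum_\sigma G_{s-\sigma}=k+q+V+\xi_t,\qquad\xi_t:=[u<t]-\frac tT.$$
Since $\E\xi_t=0$ and $\E\xi_t^2\le1/4$, the Cauchy-Schwarz inequality gives
$$(k+q)T\,\E(w\,g_s)=\mu(k+q)-\frac q4-\E(V\xi_t)\le\mu(k+q)-\frac{q-\sqrt q}{4}=0.$$
This proves \eqref{EqSched}. For $q\ge2$, we have $q/(14(k+q))\le\mu\le1/4$, and hence $\E w^2=\mu^2+q/4<(4/7)^2q$. The value of the schedule is therefore greater than
$$\frac{\sqrt q}{8(k+q)}\ge\frac{\sqrt q}{24k}\ge\frac1{24}\min\Big\{\frac1{\sqrt k},\frac{\sqrt{\ln\kappa}}k\Big\}.\quad\Box$$

\subsection{Example}

We illustrate part (a) with $k=q=2$ and $B=2$, so that $W=4$ and $v=1/4$. The table lists the conditional probabilities in the two passes.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|cccc|cccc|cc|r}
$u$&$G_0$&$G_1$&$G_2$&$G_3$&$G_T$&$G_{T+1}$&$G_{T+2}$&$G_{T+3}$&$X_0$&$X_1$&$h$\\\hline
0&$\frac14$&$\frac14$&0&0&$\frac12$&0&0&0&$\frac12$&$\frac12$&$\frac54$\\
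1&$\frac14$&$\frac14$&0&0&$\frac12$&1&0&0&$\frac12$&$\frac32$&$\frac14$\\
2&$\frac14$&$\frac14$&$\frac12$&$\frac12$&0&0&$\frac12$&0&$\frac32$&$\frac12$&$\frac14$\\
3&$\frac14$&$\frac14$&$\frac12$&$\frac12$&0&0&$\frac12$&1&$\frac32$&$\frac32$&$-\frac34$
\end{tabular}
\end{center}
Informally, an algorithm that takes one plausible point from every block covers a coordinate $X_0$ times in the first pass and $X_1$ times in the second, on average. The two deviations from 1 are independent, so the second pass does not correct the first. The random start makes the blocks alike, apart from those near the ends of the list, so reweighting the blocks does not help. The column $h$ is orthogonal to $X_0$ and $X_1$, with $\E h=1/4$ and $\E h^2=9/16$. Thus base 2 already excludes every error below $1/3$ in two passes. Larger bases raise this bound to the optimal value $1/\sqrt3$.

\section{Conclusions}

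We determined how far the bound $\mathcal{O}(\kappa/k)$ of \citet{FDA17} on the squared distance can be improved when binary points are read from a list with subexponential memory. For fixed $k$ and $\kappa\ge9$, the best possible bound has order $\min\{1/k,\ln\kappa/k^2\}$. Hence a rate faster than $1/k$ becomes available only after about $\ln\kappa$ passes. Without a bound on the width, the optimal additive error in the distance is exactly $1/\sqrt{k+1}$, and the update \eqref{EqSweep} attains it.

The lower bounds use a worst-case order of the list and a dimension that is large relative to $k$. They do not apply to algorithms that exploit a short description of $\mathbb{Y}$ by linear constraints. It remains open whether the guarantee of Theorem \ref{ThmFast} can be achieved while storing a number of points that is polynomial in $k$ and $\kappa$.

\end{document}
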